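\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{pro}[Thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\PB}{P_{\mathrm{PB}}}
\newcommand{\sumst}{\sideset{}{^*}\sum}

\begin{document}

\title[Like-charge attraction and repulsion]{Like-charge attraction and repulsion in the Coulomb gas of spherical counter-ions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two equally charged parallel planes neutralized by one type of counter-ions, without salt or dielectric contrast. The ions are points, or uniformly charged spheres that may overlap. In place of the Poisson--Boltzmann free energy, we consider the exact free energy of the three-dimensional Gibbs ensemble. In the limit of large planes, we prove that it has a global minimum at a finite distance if the coupling parameter $\Xi$ is at least $400$ or the ion radius is at least $28$ Gouy--Chapman lengths. If both parameters are below an absolute constant, we prove that the planes repel at all distances. For all values of the parameters, the pressure lies between the strong-coupling pressure and the Poisson--Boltzmann pressure of point ions. For point ions, we also prove the strong-coupling law, with a first correction of order exactly $\Xi^{-1/2}$.
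\end{abstract}

\maketitle

\section{Introduction}

Two surfaces with charges of the same sign can attract each other when multivalent counter-ions lie between them. This \emph{like-charge attraction} has been seen in simulations and in experiments (see \cite{GJWL,KMSS}). Its basic model consists of two uniformly charged parallel planes and the ions that neutralize them.

Ali, Bohinc, Mart\'{\i}nez and Maset \cite{ABMM} consider this geometry for spherical ions that carry their charge on the surface and may overlap. They prove that the Poisson--Boltzmann (PB) free energy has a unique minimizer. They also single out the question of whether the equilibrium free energy has a minimum as a function of the distance, and they examine it numerically. PB theory neglects the correlations between the ions, and the answer depends on these. For point ions, PB theory always gives repulsion (see \cite{Neu,SC}), whereas simulations give attraction at large coupling. For spherical ions, attraction is found numerically already in PB theory (see \cite{Urb,MB}).

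Here we address the question for the exact free energy, with all correlations included. We consider one type of counter-ions, of valence $Z$ and radius $R\geq0$, with no salt and no dielectric contrast. Let $\sigma$ be the surface charge density, $e$ the elementary charge and $l_B$ the Bjerrum length. The \emph{Gouy--Chapman length} and the \emph{coupling parameter} are
\begin{equation}\label{muXi}
\mu=\frac{e}{2\pi l_B|Z\sigma|},\qquad \Xi=\frac{Z^2l_B}{\mu}.
\end{equation}
We measure lengths in units of $\mu$. We denote by $d$ the width of the slab available to the centers of the ions and by $P(d)$ the nondimensional pressure. The results are the following.

\begin{itemize}
\item[1)] \emph{Attraction} (Theorem \ref{ThAttr}). If $\Xi\geq400$ or $R\geq28$, the free energy has a global minimum at a finite distance. If $\Xi\geq400$ and $R\leq\frac14\sqrt{\pi\Xi}$, attraction also occurs for hard spheres.
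\item[2)] \emph{Repulsion} (Theorem \ref{ThRep}). If $\Xi$ and $R$ are below an absolute constant, the free energy is strictly decreasing on $(0,+\infty)$. In fact, $P/\PB\to1$ as $\Xi,R\to0$, uniformly in $d$, where $\PB$ is the PB pressure of point ions.
\item[3)] \emph{Universal bounds} (Theorem \ref{ThBounds}). For all $\Xi$, $R$ and $d$, we have
$$\frac2d-1\leq P(d)\leq\PB(d).$$
\item[4)] \emph{The strong-coupling law} (Theorem \ref{ThSC}). For point ions, large $\Xi$ and $d\leq\Xi^{1/4}$, the difference $P(d)-(2/d-1)$ is of order exactly $d\,\Xi^{-1/2}$. The equilibrium distance exceeds $2$ by a quantity of order exactly $\Xi^{-1/2}$.
\end{itemize}
We use periodic conditions along the planes. Results 3) and 4) hold for finite systems. Results 1) and 2) hold for every subsequential limit of large planes; we do not prove that the limit is unique. Together, 1) and 2) locate the onset of attraction up to an absolute factor in $\sigma$, for all valences and radii.

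Much of this has been predicted. The simulations of Moreira and Netz \cite{MN} put the onset for point ions at $\Xi$ of about $10$. The law $2/d-1$ was obtained in \cite{MN,Netz} by a formal virial expansion, whose first correction is of order $\Xi^{-1}$. Hatlo and Lue \cite{HL} and \v{S}amaj and Trizac \cite{ST} found the order $\Xi^{-1/2}$ instead, the latter by expanding around a Wigner crystal (see \cite{SdST} for a recent account). Result 4) confirms this order without assuming crystallization. Exact solutions showing attraction are known in one dimension \cite{DHNP} and, at special couplings, on a two-dimensional cylinder \cite{Sam}. A rigorous mean-field limit for Coulomb systems is in \cite{Ken}. Convergence at each fixed distance does not give 2), since $\PB(d)\to0$ as $d\to\infty$. We know of no earlier proof, for the three-dimensional gas at positive temperature, of 1), 2), 4) or the upper bound in 3). The lower bound in 3) is an immediate consequence of the virial formula.

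The proof of 1) uses the spherical ions of \cite{ABMM} as a tool. By Onsager's smearing argument \cite{Ons,LN}, their PB energy for a fictitious larger radius bounds the exact energy from below, up to a self-energy. We then compare one dense layer with two dilute layers, an idea familiar at zero temperature (see \cite{RB}). The other results rest on averaging the position of one ion, or of all ions above a plane, with the lateral Poisson kernel. This is related to the isotropic averaging of Thoma \cite{Tho}, which we also use, but it remains valid up to the planes. For 2), we also stretch the slab by a map that depends on the configuration. We estimate the error by means of the stress tensor, in the manner of Lebl\'e and Serfaty \cite{LS,Ser}.

Section~2 introduces the model and Section~3 its free energy. Sections~4, 5, 6 and~7 prove 3), 1), 4) and 2), in this order. Section~8 restates the criterion in physical units, and Section~9 concludes.

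\section{The spherical ions model}

The planes are at a distance $D>2R$, and there are $N$ ions between them. As in \cite{ABMM}, the ions may overlap but cannot penetrate the planes. Lengths are in units of $\mu$ and energies in units of $k_BT$. We set $d=D-2R$ and $\T=(\mathbb{R}/L\mathbb{Z})^2$. The centers of the ions are $X_i=(x_i,z_i)\in\T\times[0,d]$, and we write $X_{ij}=(x_{ij},z_{ij})=X_i-X_j$. By (\ref{muXi}), the electroneutrality condition is
\begin{equation}\label{neutral}
L^2=\pi\Xi N.
\end{equation}

Let $\omega_r$ be the uniform probability measure on the sphere of radius $r$ centered at $0$, and let $v_0(X)=1/|X|$. In free space, two ions interact through $\Xi v_R$, where $v_R=v_0*\omega_R*\omega_R$, i.e.,
$$
v_R(X)=\frac1{|X|}\ \text{ if }|X|\geq2R,\qquad v_R(X)=\frac1R-\frac{|X|}{4R^2}\ \text{ if }|X|<2R.
$$
This function is superharmonic and non-increasing in $|X|$ and in $R$. Moreover,
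\begin{equation}\label{vR}
|X|\,|\nabla v_R(X)|\leq v_R(X),\qquad v_R(X)\geq1/\max\{|X|,2R\}.
\end{equation}

For a function $F$ on $\T\times\mathbb{R}$, we denote by $\overline F(z)$ its mean over $\T$, and we set $\widetilde F=F-\overline F$. The norms $\Vert\cdot\Vert_p$ refer to the uniform probability measure on $\T$. The letters $c$ and $C$ denote positive absolute constants. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed. It is uniform in the configuration and for $d$ in compact subsets of $(0,+\infty)$.

The periodic Coulomb potential, which solves $-\Delta g=4\pi\Xi\delta_0$ on $\T\times\mathbb{R}$, is
\begin{align}
g(X)&=\frac2N\Big(-|z|+\sum_{p\in\frac{2\pi}{L}\mathbb{Z}^2\setminus\{0\}}\frac{\mathrm{e}^{-|p||z|+\mathrm{i}p\cdot x}}{|p|}\Big)\label{gF}\\
&=\Xi\Big(\frac1{|X|}+\sum_{n\in\mathbb{Z}^2\setminus\{0\}}\Big(\frac1{|X+(Ln,0)|}-\frac1{L|n|}\Big)+\frac{\zeta_1}{L}\Big),\label{gI}
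\end{align}
where the last sum is taken over growing squares. Here $\zeta_t$ is the analytic continuation of $\sum_{n\neq0}|n|^{-t}$. It equals $4\zeta(t/2)\beta(t/2)$, with the functions of Riemann and Dirichlet, so that
\begin{equation}\label{zeta}
\zeta_1=-3.90026\ldots,\qquad\zeta_3=9.03362\ldots
\end{equation}
(see \cite{BM,Bor} for these classical facts). By scaling in $L$, we have
\begin{equation}\label{gt}
-C\Xi/L\leq\widetilde g(X)\leq\Xi/|X|+C\Xi/L,
\end{equation}
where $|X|$ is the distance from $0$ in $\T\times\mathbb{R}$.

We set $g_r=g*\omega_r*\omega_r$. By (\ref{gI}), $g_r$ is non-increasing in $|z|$ and in $r$. The height of a uniform point on a sphere is uniformly distributed, and so
\begin{equation}\label{gbar}
\overline g_r(z)=-\frac2N\Big(|z|+\frac{2r}3\Big(1-\frac{|z|}{2r}\Big)_+^3\Big).
\end{equation}

\section{The free energy}

The interaction of the ions with the planes contributes $ND$ to the energy, and that between the planes contributes $-ND/2$. Up to a constant independent of $d$, the energy is therefore
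$$
H=\sum_{i<j}g_R(X_{ij})+\frac{Nd}2.
$$
The partition function, the free energy per ion and the pressure are
$$
\mathcal{Z}_N(d)=\int\limits_{(\T\times[0,d])^N}\mathrm{e}^{-H}\prod_{i=1}^N\frac{dx_i\,dz_i}{L^2},\qquad f_N=-\frac1N\log\mathcal{Z}_N,\qquad P_N=-2f_N'.
$$
The unit of pressure is $2\pi l_B(\sigma/e)^2k_BT$. Gibbs averages are denoted by $\av{\,\cdot\,}$.

By Theorem \ref{ThBounds} below, the functions $f_N$ are locally Lipschitz, uniformly in $N$. By Propositions \ref{Onsager} and \ref{oneD}, the sequence $f_N(2)$ is bounded. Hence $(f_N)$ is relatively compact for locally uniform convergence. Throughout, $f$ denotes \emph{any} limit of $f_N$ along a sequence of perfect squares $N\to\infty$, and $P=-2f'$, which exists almost everywhere.

\subsection{Comparison with the PB energy}

We introduce the laterally averaged field of the centers,
$$
s(z)=1-\frac2N\#\{j:z_j\leq z\},\ z\in[0,d].
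$$
If $w\in C([0,d])$ and $\xi(z)=\int_0^zw$, then counting the pairs separated by each height gives
\begin{equation}\label{pairs}
\frac2{N^2}\sum_{i\neq j}(\xi(z_i)-\xi(z_j))\operatorname{sgn}z_{ij}=\int_0^dw\,(1-s^2)\,dz.
\end{equation}

\begin{pro}\label{Onsager}
For any $r>0$ with $r\geq R$, we have
\begin{equation}\label{ons}
\frac HN\geq\frac12\int_0^ds^2dz-\frac{2r}{3N^2}\sum_{i,j}\Big(1-\frac{|z_{ij}|}{2r}\Big)_+^3-\frac\Xi{2r}-o(1).
\end{equation}
\end{pro}

\begin{proof}
Let $h_r=\sum_j(\widetilde g*\omega_r)(\cdot-X_j)$. By Green's formula and (\ref{neutral}),
\begin{equation}\label{green}
0\leq\int_{\mathbb{R}}\Vert\nabla h_r(\cdot,z)\Vert_2^2\,dz=\frac4N\sum_{i,j}\widetilde g_r(X_{ij}).
\end{equation}
Since $g_R\geq g_r$, it follows that
$$\sum_{i\neq j}g_R(X_{ij})\geq\sum_{i,j}\overline g_r(z_{ij})-Ng_r(0).$$
We have $g_r(0)\leq\Xi/r+o(1)$ by (\ref{gt}). Now use (\ref{gbar}), and (\ref{pairs}) with $w=1$.
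\end{proof}

Up to the additive constant $r$, the first two terms on the right of (\ref{ons}) are the electrostatic term of \cite{ABMM}, per ion, for spheres of radius $r$.

\begin{pro}\label{oneD}
For any $\gamma>0$, we have
\begin{equation}\label{I}
\int_{[0,d]^N}\exp\Big(-\frac{\gamma N}2\int_0^ds^2\Big)dz_1\cdots dz_N\leq\Big(\frac{2\mathrm{e}}\gamma+o(1)\Big)^N.
\end{equation}
Moreover, $\mathcal{Z}_N(d)\geq\mathrm{e}^{-N-1}$ if $2\leq d\leq N$.
\end{pro}

\begin{proof}
The ordered heights cut $[0,d]$ into $N+1$ gaps, and $s=1-2j/N$ on the gap of index $j\in\{0,\ldots,N\}$. Take as variables the lengths of the gaps with $j\neq\lfloor N/2\rfloor$, and integrate each of them over $(0,+\infty)$. The integral in (\ref{I}) is then at most
$$
N!\prod_{j\neq\lfloor N/2\rfloor}\frac2{\gamma N(1-2j/N)^2},
$$
and Stirling's formula gives (\ref{I}).

For the second claim, confine $\lfloor N/2\rfloor$ given ions to $z\in[0,1]$ and the others to $z\in[d-1,d]$. The mean of $H$ over the lateral positions is at most $\frac N2\int s^2\leq N+1$. The claim follows from Jensen's inequality.
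\end{proof}

\subsection{Lateral averaging}

For $\ell>0$, let $K_\ell$ be the Poisson kernel on $\T$, i.e., the probability measure with Fourier coefficients $\mathrm{e}^{-\ell|p|}$. By (\ref{gF}),
\begin{equation}\label{poisson}
K_\ell*g(\cdot,z)=g(\cdot,|z|+\ell)+2\ell/N.
\end{equation}
We have $g(\cdot,|z|+\ell)\leq g(\cdot,z\pm\ell)$. Convolving with $\omega_R*\omega_R$, we obtain
\begin{equation}\label{poisson2}
K_\ell*g_R(\cdot,z)\leq g_R(\cdot,z\pm\ell)+2\ell/N.
\end{equation}

Let $V_i=\sum_{j\neq i}g_R(\cdot-X_j)$ be the potential felt by ion $i$. A starred sum over $j$ runs over all $j\neq i$ and over all periodic images of $X_j$. We set
$$
q_\ell(X)=\frac1{|X|}-\frac1{\sqrt{|x|^2+(|z|+\ell)^2}},\qquad S_i(\ell)=\Xi\sumst_j(q_\ell*\omega_R*\omega_R)(X_{ij})\geq0.
$$
The next proposition controls the neighbors of an ion, wherever it lies in the slab.

\begin{pro}\label{Jensen}
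For any probability measure $K$ on $\T$, we have
\begin{equation}\label{J1}
\av{\exp\big(V_i(X_i)-(K*V_i)(X_i)\big)}\leq1.
\end{equation}
In particular,
\begin{equation}\label{J2}
\big\langle\mathrm{e}^{S_i(\ell)}\big\rangle\leq\mathrm{e}^{2\ell},\ \ell>0.
\end{equation}
\end{pro}

\begin{proof}
Given all the other variables, $x_i$ has a density proportional to $\mathrm{e}^{-V_i(\cdot,z_i)}$. By Jensen's inequality,
$$\int_\T\mathrm{e}^{-K*V_i}dx\leq\int_\T K*\mathrm{e}^{-V_i}dx=\int_\T\mathrm{e}^{-V_i}dx,$$
which gives (\ref{J1}). For $K=K_\ell$, the exponent equals $S_i(\ell)-2\ell(N-1)/N$, by (\ref{poisson}) and (\ref{gI}).
\end{proof}

\section{Bounds for the pressure}

Let $w\in C([0,d])$ and $\xi(z)=\int_0^zw$. We define
\begin{align*}
\mathcal{B}[w]&=\frac2N\sum_iw(z_i)-\int_0^dws^2dz,\\
\mathcal{R}[w]&=\frac1N\sum_{i\neq j}(\xi(z_i)-\xi(z_j))\Big(\partial_zg_R(X_{ij})+\frac2N\operatorname{sgn}z_{ij}\Big).
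\end{align*}
The term $\mathcal{R}$ contains the effects of the correlations and of the size of the ions. By (\ref{pairs}), the vector field $\mathcal{X}=\sum_i\xi(z_i)\partial_{z_i}+\xi(d)\partial_d$ satisfies
\begin{equation}\label{XH}
\sum_iw(z_i)-\mathcal{X}H=\frac N2\big(\mathcal{B}[w]-\mathcal{R}[w]\big).
\end{equation}
Substitute $z_i\mapsto z_i+t\xi(z_i)$ in $\mathcal{Z}_N(d+t\xi(d))$ and differentiate at $t=0$. This gives the virial formula
\begin{equation}\label{virial}
P_N(d)\int_0^dw\,dz=\av{\mathcal{B}[w]-\mathcal{R}[w]}.
\end{equation}
For $w=1$, it reads
\begin{equation}\label{virial1}
P_N(d)=\frac2d-1+\frac\Xi d\Big\langle\sumst_j\frac{z_{1j}^2}{|X_{1j}|}\,|\nabla v_R(X_{1j})|\Big\rangle.
\end{equation}

For a Lipschitz function $\psi$ on $[0,d]$, let
$$\mathcal{Q}[\psi]=\psi(0)^2+\psi(d)^2+\int_0^d(\psi')^2dz.$$
Since $s$ decreases from $1$ to $-1$ by jumps of size $2/N$, an integration by parts gives
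\begin{equation}\label{BQ}
\mathcal{B}[\psi^2]=\mathcal{Q}[\psi]-\int_0^d(\psi'-s\psi)^2dz.
\end{equation}
The PB pressure of point ions (see, e.g., \cite{MN}) is
$$
\PB(d)=\kappa^2,\quad\text{where }\kappa\tan(\kappa d/2)=1\text{ and }0<\kappa<\pi/d.
$$
The positive function $\psi_0(z)=\cos(\kappa(z-d/2))$ satisfies $-\psi_0''=\kappa^2\psi_0$, $\psi_0'(0)=\psi_0(0)$ and $\psi_0'(d)=-\psi_0(d)$. It is therefore the ground state of $\mathcal{Q}$, and
\begin{equation}\label{ground}
\mathcal{Q}[\psi]\geq\PB(d)\int_0^d\psi^2dz,\quad\text{with equality for }\psi=\psi_0.
\end{equation}

The next proposition says that $\mathcal{R}$ is attractive on average, across every plane.

\begin{pro}\label{Rpos}
If $w\geq0$, then $\av{\mathcal{R}[w]}\geq0$.
\end{pro}

\begin{proof}
We condition on the heights and fix a height $t$ different from all of them. For $y\in\T$ and $\ell\geq0$, let
$$
U_t(y,\ell)=\sum_{z_j<t<z_i}\big(g_R(X_{ij}+(y,\ell))+2\ell/N\big).
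$$
Translating all the ions above $t$ by $y$ preserves the Lebesgue measure and changes $H$ by $U_t(y,0)-U_t(0,0)$. Hence $\av{\mathrm{e}^{U_t(0,0)-U_t(y,0)}}=1$, and so $\av{U_t(y,0)}\geq\av{U_t(0,0)}$. We integrate in $y$ against $K_\ell$ and use (\ref{poisson2}), obtaining $\av{U_t(0,\ell)}\geq\av{U_t(0,0)}$. Thus $\av{\partial_\ell U_t(0,0)}\geq0$. It remains to observe that
$$\mathcal{R}[w]=\frac2N\int_0^dw(t)\,\partial_\ell U_t(0,0)\,dt.$$
\end{proof}

\begin{Thm}\label{ThBounds}
For all $N\geq1$, $\Xi>0$, $R\geq0$ and $d>0$, we have
$$
\frac2d-1\leq P_N(d)\leq\PB(d)<\frac{\pi^2}{d^2}.
$$
\end{Thm}

\begin{proof}
The lower bound follows from (\ref{virial1}). For the upper bound, take $w=\psi_0^2$ in (\ref{virial}), and use Proposition \ref{Rpos}, (\ref{BQ}) and (\ref{ground}).
\end{proof}

In particular, $f(d)\to+\infty$ as $d\to0$. Moreover, $f(d)-\pi^2/(2d)$ is non-decreasing, and $f\leq1$ on $[2,+\infty)$ by Proposition \ref{oneD}. Hence $f(\infty)=\lim_{d\to\infty}f(d)$ exists and is finite.

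\section{Existence of an equilibrium distance}

We compare $f(2)$ with $f(\infty)$. The first proposition bounds the free energy of distant planes from below.

\begin{pro}\label{far}
For any $r>0$ with $r\geq R$, we have
$$
\liminf_{d\to\infty}\,\liminf_{N\to\infty}f_N(d)\geq-1-\log2-\frac r3-\frac\Xi{2r}.
$$
\end{pro}

\begin{proof}
Let $\Pi$ be the fraction of the $N^2$ pairs $(i,j)$ with $|z_{ij}|\leq2r$. For any $t$, the two heights of such a pair are both at most $t+2r$ or both greater than $t$. Hence
$$
\Pi\leq\tfrac14(1-s(t+2r))^2+\tfrac14(1+s(t))^2.
$$
Averaging over $t\in[0,d-2r]$, we find
$$
\Pi\leq\frac12+\frac{2r+\frac12\int_0^ds^2}{d-2r}.
$$
Therefore (\ref{ons}) gives, with $\gamma=1-\frac{2r}{3(d-2r)}$,
$$
\frac HN\geq\frac\gamma2\int_0^ds^2dz-\frac r3-\frac\Xi{2r}-\frac{4r^2}{3(d-2r)}-o(1).
$$
Apply (\ref{I}) and let $d\to\infty$.
\end{proof}

The second proposition bounds the free energy at $d=2$ from above. We denote by $f_N^{\mathrm{hs}}\geq f_N$ the free energy of hard spheres, obtained by restricting $\mathcal{Z}_N$ to the configurations with $|X_{ij}|\geq2R$ for all $i\neq j$.

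\begin{pro}\label{near}
As $N\to\infty$ through perfect squares, we have
\begin{align}
\limsup f_N(2)&\leq1-\log2-2R/3,\label{gas}\\
\limsup f_N(2)&\leq1-\log2+2.628-1.057\sqrt\Xi.\label{crystal}
\end{align}
If $R\leq\frac14\sqrt{\pi\Xi}$, then (\ref{crystal}) also holds for $f_N^{\mathrm{hs}}$.
\end{pro}

\begin{proof}
For $d=2$, we have $H\leq N+\sum_{i<j}g_R(x_{ij},0)$, and the integration over the heights gives a factor $2^N$. This accounts for the term $1-\log2$. Jensen's inequality with uniform lateral positions and (\ref{gbar}) give (\ref{gas}).

For (\ref{crystal}), consider the square lattice of spacing $b=\sqrt{\pi\Xi}$, which has $N$ sites in $\T$. We restrict the integral to the configurations with one $x_i$ in each disc of radius $b/4$ centered at a site. Here the ions do not overlap if $R\leq b/4$. The normalized measure of these lateral configurations is $N!\,(\pi/(16N))^N$. By Jensen's inequality and $g_R\leq g$,
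$$
f_N(2)\leq1-\log2+1+\log(16/\pi)+E_N+o(1),
$$
where $E_N$ is the mean of $\frac1N\sum_{i<j}g(x_{ij},0)$ for independent uniform points in the discs. Note that $1+\log(16/\pi)<2.628$.

By (\ref{gF}), the sum of the $N$ lattice translates of $g$ is the periodic potential of period $b$. By (\ref{gI}), the energy per ion of the undisplaced lattice is thus $\frac12\Xi\zeta_1(b^{-1}-L^{-1})$.

Let $W$ be the difference of two independent uniform points in a disc of radius $1/4$. Its law is rotation invariant, and
$$|W|\leq1/2,\qquad\mathbb{E}|W|^2=1/16,\qquad\mathbb{E}|W|^4=5/768.$$
For $n\in\mathbb{Z}^2\setminus\{0\}$ and $t=|W|/|n|\leq1/2$, the mean of $|n|/|n+W|$ over the direction of $W$ is
$$
\sum_{k=0}^\infty\binom{2k}{k}^2\Big(\frac t4\Big)^{2k}\leq1+\frac{t^2}4+\frac{3t^4}{16}.
$$
Summing over $n$, and using $\zeta_5\leq\zeta_3$ and (\ref{zeta}), we get
$$
E_N\leq\frac\Xi{2b}\Big(\zeta_1+\Big(\frac1{64}+\frac5{4096}\Big)\zeta_3\Big)+o(1)\leq-1.057\sqrt\Xi+o(1).
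$$
\end{proof}

\begin{Thm}\label{ThAttr}
Let $R_*=3+\sqrt{9+3\Xi/2}$. If $\Xi\geq400$ or $R>R_*$, then $f(2)<f(\infty)$. In particular, this holds whenever $R\geq28$. In these cases, $f$ has a global minimum at a finite $d>0$, and $P<0$ on a set of positive measure.

If $\Xi\geq400$ and $R\leq\frac14\sqrt{\pi\Xi}$, then, with $N$ running over the perfect squares,
$$
\limsup_{N\to\infty}f_N^{\mathrm{hs}}(2)<\liminf_{d\to\infty}\,\liminf_{N\to\infty}f_N^{\mathrm{hs}}(d).
$$
\end{Thm}

\begin{proof}
The number $R_*$ is the positive solution of $r/3-\Xi/(2r)=2$. If $R>R_*$, then (\ref{gas}) and Proposition \ref{far} with $r=R$ give $f(2)<f(\infty)$.

If $R\leq R_*$, we take $r=R_*$, for which $r/3+\Xi/(2r)=\sqrt{4+2\Xi/3}$. By (\ref{crystal}), it suffices that
$$
1.057\sqrt\Xi>4.628+\sqrt{4+2\Xi/3}.
$$
For $\Xi=400$, the left-hand side is $21.14$ and the right-hand side is less than $21.09$. The inequality persists for larger $\Xi$, since $1.057>\sqrt{2/3}$. The same comparison applies to hard spheres, because $\frac14\sqrt{\pi\Xi}<R_*$ and $f_N^{\mathrm{hs}}\geq f_N$.

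Finally, $R_*<28$ if $\Xi\leq400$. The minimum exists because $f$ is continuous and $f(0^+)=+\infty$.
\end{proof}

\section{The strong-coupling law}

For point ions, Proposition \ref{Jensen} determines both the pressure and the equilibrium distance at large coupling.

\begin{Thm}\label{ThSC}
Let $R=0$. There are absolute constants $\Xi_0,c,C>0$ such that, for $\Xi\geq\Xi_0$ and $N\geq6$,
\begin{align}
P_N(d)&\leq\frac2d-1+\frac{Cd}{\sqrt\Xi},\quad d>0,\label{SCup}\\
P_N(d)&\geq\frac2d-1+\frac{cd}{\sqrt\Xi},\quad0<d\leq\Xi^{1/4}.\label{SClow}
\end{align}
Moreover, $f_N$ has a global minimum, and every minimum point $d^{\min}$ satisfies
$$c\,\Xi^{-1/2}\leq d^{\min}-2\leq C\,\Xi^{-1/2}.$$
The same statements hold for $P$, almost everywhere, and for $f$.
\end{Thm}

\begin{proof}
Let $\Gamma=\sqrt\Xi\geq1$ and $t_j=|X_{1j}|/\Gamma$. By (\ref{virial1}),
\begin{equation}\label{excess}
P_N(d)-\frac2d+1=\frac1{\Gamma d}\Big\langle\sumst_jz_{1j}^2t_j^{-3}\Big\rangle.
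\end{equation}
Let $\varphi(t)=t^{-1}-(1+t^2)^{-1/2}$ and $Y=\sum_j^*\varphi(t_j)$. We have $S_1(\Gamma)\geq\Gamma Y$. Hence (\ref{J2}) gives $\av{\mathrm{e}^{\Gamma Y}}\leq\mathrm{e}^{2\Gamma}$, and so $\av{\mathrm{e}^Y}\leq\mathrm{e}^2$. Since $t^{-3}\leq C(\varphi(t)+\varphi(t)^3)$, there is an absolute constant $C_1$ such that
\begin{equation}\label{cubes}
\Big\langle\sumst_jt_j^{-3}\Big\rangle\leq C\av{Y+Y^3}\leq C_1.
\end{equation}
This proves (\ref{SCup}) with the constant $C_1$.

Now let $d^2\leq\Gamma$, with $\Gamma$ large. Consider the event
$$
E=\Big\{\sumst_j(|x_{1j}|/\Gamma)^{-3}\leq8C_1\Big\}\cap\Big\{\min_{j\neq1}|x_{1j}|\leq4\Gamma\Big\},
$$
which depends only on the lateral positions. With probability at least $3/4$, the sum in (\ref{cubes}) is at most $4C_1$. Then all $|X_{1j}|\geq2d$, and the first condition in $E$ holds. The ions with no lateral neighbor within $4\Gamma$ are the centers of disjoint discs of area $4\pi\Xi$. By (\ref{neutral}), there are at most $N/4$ of them. Thus $E$ has probability at least $1/2$.

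On $E$, the oscillation of $V_1(x_1,\cdot)$ over $[0,d]$ is at most
$$\frac12\,\Xi d^2\sumst_j|x_{1j}|^{-3}\leq4C_1.$$
The conditional density of $z_1$ is therefore at least $\mathrm{e}^{-4C_1}/d$. For the laterally nearest ion $j$, the conditional mean of $z_{1j}^2$ is at least $\mathrm{e}^{-4C_1}d^2/12$, and $t_j\leq5$. Now (\ref{excess}) gives (\ref{SClow}).

Finally, let $d_1=\Gamma/(4C_1)$. By the two bounds, $P_N>0$ on $(0,2+2c/\Gamma]$, $P_N<0$ on $(2+16C_1/\Gamma,4]$ and $P_N\leq-1/4$ on $[4,d_1]$. For $d\geq d_1$, Theorem \ref{ThBounds} gives
$$f_N(d)-f_N(4)\geq\frac{d_1-4}8-\frac{\pi^2}{2d_1}>0.$$
This locates the minimum. The bounds, integrated in $d$, pass to the limit $f$, and the same argument applies to it.
\end{proof}

\section{Repulsion at all distances}

In this section, $\eps>0$ is smaller than a suitable absolute constant,
\begin{equation}\label{small}
\Xi\leq\eps^2,\qquad R\leq\eps,
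\end{equation}
and $N$ is large in terms of $\Xi$, $\eps$ and a compact range of $d$. No constant $C$ depends on $d$. We introduce the weight
$$
\chi(z)=1+\big(\min\{z+1,d+1-z\}\big)_+,\ z\in\mathbb{R},
$$
and we set $\chi_i=\chi(z_i)\geq2$ and $r_i=\eps\chi_i^{1/2}$. Our aim is to show that $\mathcal{R}[w]$ is small for all $|w|\leq\chi$ at once.

We write $S_i=S_i(\eps)$. By (\ref{J2}),
\begin{equation}\label{Ssmall}
\av{S_i+S_i^2}\leq C\eps.
\end{equation}
We also set
$$A_i=\widetilde V_i(X_i),\qquad\Lambda_i=\log\big\Vert\mathrm{e}^{-\widetilde V_i(\cdot,z_i)}\big\Vert_1\geq0.$$
Let $\av{\,\cdot\,}_i$ be the conditional average over $x_i$, given all the other variables. Then
\begin{equation}\label{Acond}
\av{\mathrm{e}^{A_i}}_i=\mathrm{e}^{-\Lambda_i},\qquad\av{A_i}_i\leq-\Lambda_i\leq0.
\end{equation}

\subsection{Three estimates}

The first lemma bounds the error made when ion $i$ is smeared over the radius $r_i$. Let
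$$
M_i=\frac\Xi{r_i}+\Xi\sum_{\substack{j\neq i\\|X_{ij}|\leq3r_i}}v_R(X_{ij})+\frac{r_i}N\#\{j:|z_{ij}|\leq3r_i\},\qquad\mathcal{E}=\frac1N\sum_i\chi_iM_i.
$$

\begin{lem}\label{L1}
We have $\av{\mathcal{E}}\leq C\eps$.
\end{lem}

\begin{proof}
Let $J_k=\{z\in[0,d]:2^k\leq\chi(z)<2^{k+1}\}$. Only finitely many of these sets are non-empty, and $J_0=\emptyset$. Let $m_k$ be the fraction of ions with height in $J_k$, and let $m_k^*=m_{k-1}+m_k+m_{k+1}$.

Fix $k\geq2$ and $\ell\in[4\eps,2^{k-3}]$. Choose $\theta\in C^2(\mathbb{R})$ with $\theta\geq0$, $\theta=1$ on $J_k$ and $|\theta''|\leq C4^{-k}$, supported within distance $2^{k-3}$ of $J_k$. We regard $\theta$ as a function of $X$. Then $\omega_\ell*\theta$ is supported at heights in $J_{k-1}\cup J_k\cup J_{k+1}$, inside the slab. Jensen's inequality gives $\int\theta\,\mathrm{e}^{-\omega_\ell*V_i}dX\leq\int(\omega_\ell*\theta)\,\mathrm{e}^{-V_i}dX$, i.e.,
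$$
\big\langle\theta(z_i)\,\mathrm{e}^{(V_i-\omega_\ell*V_i)(X_i)}\big\rangle\leq\av{(\omega_\ell*\theta)(z_i)}.
$$
By superharmonicity, $v_R-\omega_\ell*v_R\geq0$. For $|X|\leq\ell/2$, this difference is at least $v_R/2$, by (\ref{vR}) and $\omega_\ell*v_R\leq1/\ell$. Using $\mathrm{e}^t\geq1+t$ and $|\omega_\ell*\theta-\theta|\leq C\ell^24^{-k}$, we obtain
\begin{equation}\label{close}
\Big\langle\frac\Xi N\sum_{z_i\in J_k}\ \sum_{j\neq i,\ |X_{ij}|\leq\ell/2}v_R(X_{ij})\Big\rangle\leq C\ell^24^{-k}\av{m_k^*}.
\end{equation}

First take $\ell=2^{k-3}$. Divide $\T\times J_k$ into at most $CL^24^{-k}$ cells of diameter at most $\ell/2$. By the Cauchy--Schwarz inequality, at least $c4^kN^2m_k^2/L^2-Nm_k$ ordered pairs of distinct ions share a cell. For each of them, $v_R\geq2^{-k}$. Thus (\ref{close}) and (\ref{neutral}) give $2^k\av{m_k^2}\leq C\av{m_k^*}$. The finite number $y=\max_k2^k\av{m_k^2}^{1/2}$ therefore satisfies $y^2\leq\max\{4,Cy\}$. Hence
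\begin{equation}\label{mass}
\av{m_k^2}\leq C4^{-k},\ k\geq1.
\end{equation}

By (\ref{mass}), the first and third terms of $M_i$, for the ions in $J_k$, contribute at most $C\eps2^{-k/2}$ to $\av{\mathcal{E}}$. For $k\geq2$, the second term contributes at most $C\eps^22^{-k}$, by (\ref{close}) with $\ell=6\eps2^{(k+1)/2}$. For $k=1$, the second term is at most $CS_i$, since $q_\eps\geq cv_0$ on $\{|X|\leq8\eps\}$, and (\ref{Ssmall}) applies. Summing over $k$ completes the proof.
\end{proof}

The second lemma bounds the fluctuation of the potential just outside the slab,
$$u(x)=\sum_j\widetilde g\big((x,-1)-X_j\big),\ x\in\T.$$

\begin{lem}\label{L2}
We have $\av{\Vert u\Vert_2^2}\leq C\eps^{1/3}+o(1)$.
\end{lem}

\begin{proof}
\emph{Step 1: the energy.} Let $h_\eps$ be as in the proof of Proposition \ref{Onsager}, so that $u=h_\eps(\cdot,-1)$. Let $\mathcal{D}_0=\int\Vert\nabla h_\eps\Vert_2^2\,dz$. By (\ref{gbar}), $\widetilde g_\eps\leq\widetilde g_R+4\eps/(3N)$. Hence (\ref{green}) and (\ref{gt}) give, for every configuration,
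\begin{equation}\label{Asum}
0\leq\frac14\mathcal{D}_0\leq\frac1N\sum_iA_i+3\eps.
\end{equation}
Since $t_+^2\leq2(\mathrm{e}^t-1-t)$, any random variable $B$ satisfies
\begin{equation}\label{elem}
\av{\mathrm{e}^B}\leq1\quad\Rightarrow\quad\av{B_+^2}\leq-2\av B.
\end{equation}
From (\ref{Acond}), (\ref{Asum}), (\ref{elem}) and the symmetry between the ions, we get
\begin{equation}\label{Asmall}
\av{\mathcal{D}_0}+\av{\Lambda_i}+\av{(A_i)_+^2}\leq C\eps,\qquad\av{|A_i|}\leq C.
\end{equation}

\emph{Step 2: the ions near the plane.} Let $G$ be the event that at least $N/4$ ions have $z_i\leq80$. If $G$ fails, then $d>80$ and $s>1/2$ on $[0,80]$, so that $\int s^2>20$. Proposition \ref{Onsager} with $r=\eps$ gives $H/N\geq\frac12\int s^2-2\eps$. For $d\geq2$, Proposition \ref{oneD} with $\gamma=1/2$ then gives $\av{\exp(\frac N4\int s^2)}\leq\mathrm{e}^{4N}$. Thus $G$ fails with probability at most $\mathrm{e}^{-N}$. Since $|u|\leq CN$, the complement of $G$ contributes $o(1)$ to $\av{\Vert u\Vert_2^2}$.

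\emph{Step 3: the positive part.} For $|y|\leq\eps$, let $B_i^y$ be $V_i(X_i)$ minus the mean of $V_i(\cdot,z_i)$ over the disc of center $x_i+y$ and radius $\eps$. By (\ref{J1}), $\av{\exp B_i^y}\leq1$. We claim that, for $Y=(y,t)$ with $|Y|=\eps$,
\begin{equation}\label{taylor}
-B_i^y-B_i^{-y}\leq CS_i,\qquad h_\eps(X_i+Y)\leq A_i+B_i^{-y}+C(S_i+\eps).
\end{equation}

To see this, let $\tau(X)=\eps(|z|+\eps)/(|X|+\eps)^3$. We have $\tau\leq2q_\eps$, and $\tau$ changes by a bounded factor under translations of length at most $2\eps$. Hence $\Xi\sum_j^*\tau(X_{ij})\leq CS_i$. Let $v^y(X)$ be the mean of $v_R$ over the horizontal disc of center $X+(y,0)$ and radius $\eps$. Then
\begin{align*}
v^y(X)+v^{-y}(X)-2v_R(X)&\leq C\tau(X),\\
(v_0*\omega_\eps)(X+Y)+v^{-y}(X)-2v_R(X)&\leq C\tau(X).
\end{align*}
For $|X|\geq10\eps$, this follows from Taylor's formula, since the lateral terms of first order cancel. For $|X|<10\eps$, each positive term is at most $2/\eps$. We multiply by $\Xi$ and take the starred sum over $X=X_{ij}$. The first line gives the first inequality in (\ref{taylor}). The second line gives
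$$\sum_{j\neq i}(g*\omega_\eps)(X_{ij}+Y)\leq V_i(X_i)+B_i^{-y}+CS_i.$$
The lateral mean of the left-hand side is at least $\overline V_i(z_i)-4\eps$, and ion $i$ contributes at most $2\eps$ to $h_\eps$, by (\ref{gt}). This proves (\ref{taylor}).

Since $\av{B_i^y}\leq0$, the first inequality in (\ref{taylor}) and (\ref{Ssmall}) give $-\av{B_i^{-y}}\leq C\eps$. The second one, with (\ref{elem}), (\ref{Asmall}) and (\ref{Ssmall}), now yields
\begin{equation}\label{palm}
\av{h_\eps(X_i+Y)_+^2}\leq C\eps.
\end{equation}
Test the Poisson equation for $h_\eps$ with the function $(h_\eps)_+^2$. The gradient term is non-negative, and so
$$
\frac1N\sum_i\int\Vert h_\eps(\cdot,z_i+t)_+\Vert_2^2\,\omega_\eps(dY)\leq\frac1N\sum_i\int h_\eps(X_i+Y)_+^2\,\omega_\eps(dY).
$$
On the other hand, for $z\geq-1$,
$$\Vert u_+\Vert_2^2\leq2\Vert h_\eps(\cdot,z)_+\Vert_2^2+2(1+z)\mathcal{D}_0.$$
On $G$, we apply this at $z=z_i+t$ for the ions with $z_i\leq80$, and average. By (\ref{palm}) and (\ref{Asmall}),
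\begin{equation}\label{uplus}
\av{\Vert u_+\Vert_2^2}\leq C\eps+o(1).
\end{equation}

\emph{Step 4: the negative part.} Let $u_i=\widetilde V_i(\cdot,-1)$, which is $u$ with ion $i$ removed. The function $u-u_i$ has mean zero and is at least $-C/L$, by (\ref{gt}). Hence $\Vert u-u_i\Vert_1\leq C/L$. Let $\ell=1+z_i$. By (\ref{poisson2}), and since $\overline V_i$ has Lipschitz constant at most $2$,
$$u_i\geq K_\ell*\widetilde V_i(\cdot,z_i)-4\ell.$$
Jensen's inequality gives $\log\Vert\mathrm{e}^{-u}\Vert_1\leq\Lambda_i+4(1+z_i)+C/L$. Therefore, on $G$,
$$
\log\Vert\mathrm{e}^{-u}\Vert_1\leq4\Lambda+C,\qquad\text{where }\Lambda=\frac1N\sum_i\Lambda_i.
$$
Let $a=\Vert u_-\Vert_1=\Vert u_+\Vert_1$. By (\ref{uplus}), $\av a\leq C\eps^{1/2}+o(1)$. For any $T\geq0$, we have $u_-^2\leq Tu_-+C\mathrm{e}^{-T/2}\mathrm{e}^{-u}$. With $T=8\Lambda+2\log(1/\eps)$, we obtain, on $G$,
\begin{equation}\label{uminus}
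\Vert u_-\Vert_2^2\leq\big(8\Lambda+2\log(1/\eps)\big)a+C\eps.
\end{equation}
The number $a_i=\frac12\Vert u_i\Vert_1$ does not depend on $x_i$, and $|a-a_i|\leq C/L$. By (\ref{Acond}) and (\ref{Asmall}),
$$
\av{a\Lambda_i}=\av{a_i\Lambda_i}+o(1)\leq-\av{a_iA_i}+o(1)=-\av{aA_i}+o(1).
$$
Averaging over $i$ and using (\ref{Asum}), we get $\av{a\Lambda}\leq3\eps\av a+o(1)$. Thus (\ref{uminus}) gives
$$\av{\Vert u_-\Vert_2^2}\leq C\eps^{1/2}\log(1/\eps)+o(1).$$
Together with (\ref{uplus}), this proves the lemma.
\end{proof}

The third lemma combines the previous two.

\begin{lem}\label{L3}
We have $\big\langle\sup_{|w|\leq\chi}|\mathcal{R}[w]|\big\rangle\leq C\eps^{1/3}+o(1)$.
\end{lem}

\begin{proof}
Let $\eta_i$ be the uniform probability density on the ball of center $X_i$ and radius $r_i$. We write $\eta_i(F)$ for the mean of $F$ over this ball. We set
$$
h=\sum_j\widetilde g*\eta_j,\qquad\mathcal{D}=\int_{\mathbb{R}}\chi\Vert\nabla h\Vert_2^2\,dz,\qquad\mathcal{G}=\frac1N\sum_i\chi_ir_i\,\eta_i(|\nabla h|).
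$$
The function $h$ is of class $C^1$, belongs locally to $W^{2,2}$, and decays exponentially in $|z|$. On the $i$-th ball, $\chi$ is within a factor $2$ of $\chi_i$. If $|z_{ij}|\leq r_i+r_j$, then $r_j/r_i$ and $\chi_j/\chi_i$ lie in $[1/2,2]$.

Let $n_i$ be the number of balls meeting the $i$-th one, itself included. By (\ref{vR}), $\Xi n_i/r_i\leq CM_i$. By (\ref{neutral}), the function $\varrho=\pi\Xi\sum_i\chi_i^{1/2}r_i\eta_i$ then satisfies
$$\int\Vert\varrho\Vert_2^2\,dz=\frac1N\sum_i\chi_i^{1/2}r_i\,\eta_i(\varrho)\leq\frac CN\sum_i\chi_i\frac{\Xi n_i}{r_i}\leq C\mathcal{E}.$$
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\mathcal{G}\leq C\int\chi^{1/2}\Vert\varrho\nabla h\Vert_1dz\leq C\sqrt{\mathcal{D}\mathcal{E}}.
\end{equation}

Let $g_{ij}$ be the convolution of $g$ with the uniform densities on the balls of radii $r_i$ and $r_j$ centered at $0$. Then $\eta_i(h)=\sum_j\widetilde g_{ij}(X_{ij})$. By Newton's theorem, $g_{ij}=g_R$ for $|X|\geq r_i+r_j$, and $\overline g_{ij}=\overline g_R=-2|z|/N$ for $|z|\geq r_i+r_j$. In the remaining regions, (\ref{vR}) and (\ref{gbar}) give
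\begin{equation}\label{errors}
\begin{aligned}
|g_{ij}-g_R|+|X|\,|\nabla(g_{ij}-g_R)|&\leq C\Xi v_R,\\
|\overline g_{ij}-\overline g_R|+|z|\,\big|\overline g_{ij}'+\tfrac2N\operatorname{sgn}z\big|&\leq Cr_i/N.
\end{aligned}
\end{equation}
Here we used that the free potential of the $i$-th ball is at most $C/r_i$, with gradient at most $C/r_i^2$. Since also $\widetilde g_{ii}(0)\leq C\Xi/r_i$, it follows that
\begin{equation}\label{etah}
\eta_i(h)\leq A_i+CM_i.
\end{equation}

We now bound $\mathcal{D}$. Let $Q(z)=\Vert h(\cdot,z)\Vert_2^2$. Testing the Poisson equation for $h$ with $\chi h$, we find
$$
\mathcal{D}=\frac4N\sum_i\eta_i(\chi h)+\frac12Q(-1)+\frac12Q(d+1)-Q(d/2).
$$
No ball reaches $z=-1$, so $Q(-1)=\Vert u\Vert_2^2$. By symmetry, $Q(d+1)$ has the same average. The Poincar\'e inequality gives
$$\eta_i(\chi h)\leq\eta_i(\chi)\eta_i(h)+Cr_i^2\eta_i(|\nabla h|).$$
Using (\ref{etah}), $r_i\leq\chi_i$ and (\ref{CS}), we obtain
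$$
\frac12\mathcal{D}\leq\frac4N\sum_i\eta_i(\chi)A_i+C\mathcal{E}+\frac12Q(-1)+\frac12Q(d+1).
$$
Since $\eta_i(\chi)$ depends only on $z_i$, the sum has a non-positive average, by (\ref{Acond}). Lemmas \ref{L1} and \ref{L2} give $\av{\mathcal{D}}\leq C\eps^{1/3}+o(1)$.

Finally, let $|w|\leq\chi$ on $[0,d]$, and extend $w$ by zero. Put
$$\Sigma(z)=\Vert\partial_zh\Vert_2^2-\Vert\nabla_xh\Vert_2^2.$$
The derivative $\Sigma'$ is twice the lateral mean of $\partial_zh\,\Delta h$. An integration by parts gives
$$
\int w\Sigma\,dz=\frac8N\sum_i\eta_i(\xi\,\partial_zh).
$$
The left-hand side is at most $\mathcal{D}$ in absolute value. Replacing $\xi$ by $\xi(z_i)$ on the $i$-th ball changes the right-hand side by at most $C\mathcal{G}$. Since $g_{ij}=g_{ji}$ is even,
$$
\frac2N\sum_i\xi(z_i)\eta_i(\partial_zh)=\frac1N\sum_{i\neq j}(\xi(z_i)-\xi(z_j))\,\partial_z\widetilde g_{ij}(X_{ij}).
$$
By (\ref{errors}), this differs from $\mathcal{R}[w]$ by at most $C\mathcal{E}$, because $|\xi(z_i)-\xi(z_j)|\leq C\chi_i|z_{ij}|$ for the pairs concerned. Hence $|\mathcal{R}[w]|\leq C(\mathcal{D}+\mathcal{E})$ for all such $w$, and the lemma follows.
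\end{proof}

\subsection{Positivity of the pressure}

In (\ref{BQ}), the square has the wrong sign for a lower bound. We remove it by letting $\psi$ depend on the configuration, which Lemma \ref{L3} allows.

\begin{Thm}\label{ThRep}
There are absolute constants $\eps_0,C>0$ with $C\eps_0^{1/3}<1$ such that the following holds. If $0<\eps\leq\eps_0$, $\Xi\leq\eps^2$ and $R\leq\eps$, then
$$
(1-C\eps^{1/3})\PB(d)\leq P(d)\leq\PB(d)\quad\text{for almost every }d>0.
$$
In particular, $f$ is strictly decreasing on $(0,+\infty)$.
\end{Thm}

\begin{proof}
The upper bound follows from Theorem \ref{ThBounds}. For the lower bound, we set
$$
\psi(z)=\exp\int_0^zs,\qquad w=\frac{\psi^2}{\mathcal{Q}[\psi]},\qquad\Theta=\xi(d)=\int_0^dw\,dz.
$$
Then $\mathcal{B}[w]=1$ by (\ref{BQ}), and $\Theta\leq1/\PB(d)$ by (\ref{ground}). The Cauchy--Schwarz inequality gives
$$\psi(z)^2\leq(1+z)\Big(\psi(0)^2+\int_0^z(\psi')^2\Big),$$
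and similarly from the other end. Hence $0\leq w\leq\chi$.

Let $d$ range over a compact interval $[d_1,d_2]\subset(0,+\infty)$. In the rest of the proof, $O(\cdot)$ may depend on this interval. Since $|s|\leq1$, we have $\log\Theta=O(1)$. Moreover,
$$\log\psi(z)=z-\frac2N\sum_j(z-z_j)_+.$$
Thus, for fixed $z$, the number $\xi(z)$ is Lipschitz in each $z_j$ with constant $O(1/N)$, and in $d$ with constant $O(1)$. The vector field $\mathcal{X}$ in (\ref{XH}) is therefore Lipschitz in $(z_1,\ldots,z_N,d)$, with divergence $\sum_iw(z_i)+O(1)$. It is tangent to the faces $z_i=0$ and $z_i=d$. The divergence theorem for $\mathrm{e}^{-H}\mathcal{X}$ and (\ref{XH}) show that the Lipschitz function $\mathcal{Z}_N\av\Theta$ of $d$ satisfies, almost everywhere,
$$
\big(\mathcal{Z}_N\av\Theta\big)'=\mathcal{Z}_N\Big(\frac N2\big(1-\av{\mathcal{R}[w]}\big)+O(1)\Big).
$$
By Lemma \ref{L3} and $\av\Theta\leq1/\PB$, we get
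$$
\frac2N\big(\log(\mathcal{Z}_N\av\Theta)\big)'\geq\big(1-C\eps^{1/3}-o(1)\big)\PB.
$$
We integrate over $[d_1,d_2]$ and let $N\to\infty$. Since $\log\av\Theta=O(1)$, we conclude that
$$
2\big(f(d_1)-f(d_2)\big)\geq(1-C\eps^{1/3})\int_{d_1}^{d_2}\PB(t)\,dt.
$$
As $d_1<d_2$ are arbitrary, this is the lower bound.
\end{proof}

\section{The criterion in physical units}

Let $R$ now denote the dimensional radius, and let
$$
\sigma_*=\frac{e}{\pi l_B|Z|}\min\Big\{\frac{200}{Z^2l_B},\frac{14}{R}\Big\}.
$$
By Theorem \ref{ThAttr}, the planes have a finite equilibrium distance if $|\sigma|\geq\sigma_*$. By Theorem \ref{ThRep}, they repel at all distances if $|\sigma|\leq c\,\sigma_*$, where $c$ is an absolute constant that we have not computed.

We give two examples. Tetravalent ions with $|\sigma|l_B^2=e$ have $\Xi=128\pi>400$, so the planes attract whatever the radius. The counter-ions of Test~1 in \cite{ABMM} have $|Z|=12$ and $R=1\ \mathrm{nm}$, with $\sigma=e/(5\ \mathrm{nm}^2)$ and $l_B=0.7\ \mathrm{nm}$. This gives $\Xi\approx1064$ and $R/\mu\approx10.6$, while $\frac14\sqrt{\pi\Xi}\approx14.5$. Hence, with the reservoir of that test removed, these ions make the planes attract, whether or not they are allowed to overlap.

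\section{Conclusion}

For two equally charged planes with point or overlapping spherical counter-ions, the sign of the exact force is governed by the ratio of $\max\{Z^2l_B,R\}$ to the Gouy--Chapman length. If this ratio is large, the free energy has a global minimum at a finite distance. If it is small, the planes repel at all distances, and the PB pressure has a uniformly small relative error. In all cases, the PB pressure of point ions is an upper bound.

Our constants are far from the threshold seen in simulations, and we have not shown that a single critical value separates the two regimes. For hard spheres we have proved only attraction, because the averaging arguments do not apply to them. The extension to several types of ions in contact with a reservoir, as in \cite{ABMM}, also remains open.

\end{document}
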